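\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\fit}{\widehat{\mu}}
\newcommand{\agg}{\widetilde{\mu}}
\newcommand{\lam}{\widehat{\lambda}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\journal{}

\begin{document}
\begin{frontmatter}

\title{Estimating the Best Penalty Level of the Lasso under Gaussian Errors: Two Randomization Methods and the Minimax Price}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The usual theoretical penalty level of the lasso approximates a quantile of the score, and it can predict much worse than the best level. We determine what it costs to estimate the best level itself. The $n\times p$ design and the mean are arbitrary, the errors are independent Gaussian with known variance $\sigma^2$, and the loss is the total squared prediction error. Let $R^*$ be the risk of the best level and, for large $n$ and $p$, let $L=\min\{\log\log p,\frac12\log n\}$. We give two Gaussian randomization methods. The first selects a level from one perturbed lasso path and has risk at most $(1+\varepsilon)R^*+C_\varepsilon\sigma^2L$. The second averages lasso fits, needs no tuning, and has root risk at most $\sqrt{R^*}+C\sigma\sqrt{L+\log(2+R^*/\sigma^2)}$. The order $L$ is optimal, and we find the constants. As $n,p\to\infty$, for the worst design, the minimax risk over means with $R^*\le25\sigma^2$ is $(4+o(1))\sigma^2L$ among randomized rules that select a level, and $(2+o(1))\sigma^2L$ among all estimators. A selected level can attain $(1+o(1))R^*$ uniformly over all designs and means with $R^*\ge B\sigma^2$ if and only if $B/L\to\infty$.
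\end{abstract}

\begin{keyword}
penalty level\sep lasso\sep Gaussian randomization\sep oracle inequality\sep minimax lower bound
\end{keyword}
\end{frontmatter}

\section{Introduction}\label{sec:intro}

Regression models with more covariates than observations are now routine in genomics, econometrics and other fields. The lasso \citep{Tib96} and the square-root lasso \citep{BCW11} are standard tools for fitting them. Their accuracy depends on a penalty level, which practitioners mostly choose by cross-validation or an information criterion. \citet{Xie20} proposed two Gaussian approximations that avoid these computations, and compared their prediction errors with those of 10-fold cross-validation by simulation. Behind this comparison lies a basic question: how close can an estimated level come to the best one? We answer it for Gaussian errors and an arbitrary design.

Let $X\in\R^{n\times p}$ be deterministic, and suppose that we observe
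\begin{equation}\label{e:model}
Y=\mu+\sigma\epsilon,\qquad \epsilon\sim N(0,I_n).
\end{equation}
The mean $\mu\in\R^n$ is unknown and need not have the form $X\beta^*$. Except in Section~\ref{sec:sr}, $\sigma>0$ is known. For $y\in\R^n$ and $0<\lambda<\infty$, the lasso fit is
\begin{equation*}
\fit_\lambda(y)=X\widehat\beta,\qquad
\widehat\beta\in\arg\min_{\beta\in\R^p}\Big\{\frac1{2n}\|y-X\beta\|^2+\lambda\|\beta\|_1\Big\}.
\end{equation*}
The fit is unique. It extends continuously to $\lambda\in[0,\infty]$, with $\fit_0$ the projection on the column space of $X$ and $\fit_\infty=0$. Define
\begin{equation*}
R(\lambda)=\E\|\fit_\lambda(Y)-\mu\|^2,\qquad R^*=\min_{\lambda\in[0,\infty]}R(\lambda).
\end{equation*}
A \emph{level rule} $\lam\in[0,\infty]$ is a function of $(X,\sigma,Y)$ and of independent auxiliary randomness. Its risk is $\E\|\fit_{\lam}(Y)-\mu\|^2$.

One line of previous research chooses $\lambda$ to dominate the score $\sigma\|X'\epsilon\|_\infty/n$ \citep{BRT09,BCW11,Xie20,LV21}. Sharp rates for the underlying Gaussian approximation are now available \citep{CCKK26}. Such a level ignores $\mu$, and its risk can exceed $R^*$ by a factor of order $\log p$ even for orthogonal designs.

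A second line studies data-driven levels under conditions on the design. These include full column rank with $p/n\to0$ \citep{FHS13}, sparsity with eigenvalue conditions \citep{CLC21}, and Gaussian designs with $p$ proportional to $n$ \citep{MM21,ZJ26}. For general designs, \citet{BGH14} and \citet{Bel16} obtain remainders of order $\sigma^2k\log(ep/k)$ for a fit with $k$ variables. \citet{BZ21} treat Stein's unbiased risk estimate over a finite family, with a remainder that grows with the size of the family. For ridge regression the answer is complete: \citet{Kne94} proved a dimension-free oracle inequality, and \citet{BY20} showed that the price of tuning is $O(\sigma^2)$. Those proofs use linearity. The lasso is nonlinear, and its path can have exponentially many knots \citep{MY12}.

Our approach rests on two facts. First, multiplying the noise and the penalty level by the same $t\ge1$ multiplies the norm of the error by a number in $[1,t]$. A level can therefore be tuned on artificially noisier data and then transferred back. Second, the part of the path near $\mu$ is small. Up to lower-order factors, the fits within distance $O(\sigma)$ of $\mu$ can be covered by $D$ balls of radius $\sigma$, where
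\begin{equation}\label{e:D}
D=\max\big\{e,\ \min\{\log p,\sqrt n\}\big\},\qquad L=\log D .
\end{equation}

From these facts we obtain two methods. The first gives, for each $\tau\in(0,1]$, a level rule $\lam_{\rm H}$ such that, with probability at least $1-\alpha$,
\begin{equation*}
\|\fit_{\lam_{\rm H}}(Y)-\mu\|\le(1+\tau^2)\min_{\lambda}\|\fit_\lambda(Y)-\mu\|+\frac{C\sigma}{\tau}\sqrt{L+\log\frac1{\tau\alpha}} .
\end{equation*}
The second gives an average $\agg_{\rm A}$ of lasso fits, with no parameter to choose, such that
\begin{equation*}
\big(\E\|\agg_{\rm A}-\mu\|^2\big)^{1/2}\le\sqrt{R^*}+C\sigma\sqrt{L+\log(2+R^*/\sigma^2)} .
\end{equation*}
Both bounds hold for every $X$ and $\mu$.

The term $L$ cannot be removed. For large $n$ and $p$ we construct a standardized design and $4$-sparse coefficient vectors with $R^*\le25\sigma^2$, on one of which any given level rule has risk at least $(4-o(1))\sigma^2L$. A version of the second method attains this bound. When $\log p\le\sqrt n$, the worst-case price of not knowing the level in this class is thus $(4+o(1))\sigma^2\log\log p$.

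Section~\ref{sec:methods} presents the two methods and the lower bound, with the main proofs in the Appendix. Section~\ref{sec:examples} treats three examples, including an estimated variance. Section~\ref{sec:conclusion} concludes.

\subsection{Notations}
We write $\|\cdot\|$ and $\ip{\cdot}{\cdot}$ for the Euclidean norm and inner product, $X'$ for the transpose, $[m]=\{1,\dots,m\}$, and $x_+=\max\{x,0\}$. For a random vector $V$, let $\|V\|_{L_2}=(\E\|V\|^2)^{1/2}$. The projection on a closed convex set $K$ is $\Pi_K$, and $\bar\Phi$ is the standard normal tail function. The letter $C$ denotes a universal constant whose value may change. We also put
\begin{equation*}
Q_\lambda(y)=\|y-\fit_\lambda(y)\|^2,\qquad r(\lambda)=\sqrt{R(\lambda)}/\sigma,\qquad r^*=\sqrt{R^*}/\sigma .
\end{equation*}

\section{Two Gaussian randomization methods to estimate the best penalty level}\label{sec:methods}

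By the Karush--Kuhn--Tucker (KKT) conditions,
\begin{equation}\label{e:proj}
y-\fit_\lambda(y)=\Pi_{K_\lambda}(y),\qquad K_\lambda=\{z:\|X'z\|_\infty\le n\lambda\}.
\end{equation}
In particular $\fit_{t\lambda}(ty)=t\fit_\lambda(y)$ for $t>0$. Both methods use the following deterministic lemma. Parts (i) and (ii) are standard, and (iii) is a form of the classical monotonicity of resolvents \citep{Bre73}.

\begin{lemma}\label{lem:det}
Let $y,\tilde y,\mu,\xi\in\R^n$, $0\le\lambda\le\tilde\lambda\le\infty$ and $t\ge1$.
\begin{itemize}
\item[(i)] $\|\fit_\lambda(y)-\fit_\lambda(\tilde y)\|^2\le\ip{y-\tilde y}{\fit_\lambda(y)-\fit_\lambda(\tilde y)}$, so $\fit_\lambda$ is $1$-Lipschitz.
\item[(ii)] $\|\fit_\lambda(y)-\fit_{\tilde\lambda}(y)\|^2\le Q_{\tilde\lambda}(y)-Q_\lambda(y)$.
\item[(iii)] $\|\fit_\lambda(\mu+\xi)-\mu\|\le\|\fit_{t\lambda}(\mu+t\xi)-\mu\|\le t\,\|\fit_\lambda(\mu+\xi)-\mu\|$.
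\end{itemize}
\end{lemma}

The next theorem controls the whole path. It is proved, together with the lemma, in~\ref{app:path}.

\begin{theorem}\label{thm:path}
Assume \eqref{e:model} with $\sigma=1$. Put $h_\lambda=\fit_\lambda(Y)-\mu$ and $U_\lambda=Q_\lambda(Y)-\|\epsilon\|^2$. For every $\lambda$,
\begin{equation}\label{e:df}
\E|\ip{\epsilon}{h_\lambda}|\le CD\,(1+r(\lambda)^2).
\end{equation}
For every $\alpha\in(0,1)$, with probability at least $1-\alpha$, all $\lambda\in[0,\infty]$ satisfy
\begin{align}
\big|\,\|h_\lambda\|-r(\lambda)\big|&\le C\sqrt{\log\{D(2+r(\lambda))/\alpha\}},\label{e:conc}\\
|U_\lambda|&\le CD\,(2+r(\lambda))^3/\alpha .\label{e:range}
\end{align}
\end{theorem}

\begin{remark}
By Lemma~\ref{lem:det}(ii), moving a unit distance along the path increases $U_\lambda$ by at least one. Hence \eqref{e:range} leaves room for only $O(D)$ separated fits of bounded risk, however many knots the path has. Concentration at one fixed level was used by \citet{BT17}. The proof of \eqref{e:df} follows the self-bounding idea behind the sparsity bound of \citet{CLC21}. Binning along a monotone quantity is used for ordered linear smoothers by \citet{BY20}.
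\end{remark}

\subsection{Randomization based on a Gaussian hold-out sample}

Fix $\tau\in(0,1]$ and a nonempty closed set $\Lambda\subset[0,\infty]$ that does not depend on $Y$. Draw $g\sim N(0,I_n)$ independently of $Y$, and set
\begin{equation}\label{e:split}
Y^+=Y+\tau\sigma g,\qquad Y^-=Y-\sigma g/\tau,\qquad t=\sqrt{1+\tau^2}.
\end{equation}
Let $\lam_{\rm H}$ be the smallest minimizer over $\lambda\in\Lambda$ of
\begin{equation}\label{e:crit}
\|Y^--\fit_{t\lambda}(Y^+)\|^2 .
\end{equation}
The final estimator is the ordinary lasso on the original data at level $\lam_{\rm H}$. The following theorem is proved in~\ref{app:hold}.

\begin{theorem}\label{thm:hold}
Under \eqref{e:model}, for every $X$, $\mu$ and $\alpha\in(0,1)$, with probability at least $1-\alpha$,
\begin{equation}\label{e:hold}
\|\fit_{\lam_{\rm H}}(Y)-\mu\|\le(1+\tau^2)\min_{\lambda\in\Lambda}\|\fit_\lambda(Y)-\mu\|+\frac{C\sigma}\tau\sqrt{\log\frac D{\tau\alpha}} .
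\end{equation}
In particular, for $\Lambda=[0,\infty]$,
\begin{equation}\label{e:holdrisk}
\|\fit_{\lam_{\rm H}}(Y)-\mu\|_{L_2}\le(1+\tau^2)\sqrt{R^*}+C\sigma\tau^{-1}\sqrt{\log(D/\tau)} .
\end{equation}
\end{theorem}

\begin{remark}
The split \eqref{e:split} is known. It is related to the little bootstrap of \citet{Bre92}, and it is used to estimate prediction error by \citet{Tia20} and \citet{OLT24}. A square-root adjustment of the level under sample splitting appears, for example, in \citet{PFT23}. Our contribution is the guarantee for the refitted lasso over the whole path, with remainder of order $L$. The rule needs one path and one further fit, whereas 10-fold cross-validation needs ten paths. The set $\Lambda$ may be any grid.
\end{remark}

\subsection{Randomization based on a Brownian bridge}

Let $(G_s)_{0\le s\le1}$ be a standard Brownian bridge in $\R^n$, independent of $Y$, and put $Z_s=sY+\sigma G_s$. Then $Z_s=s\mu+\sigma W_s$ for a standard Brownian motion $W$, so the information in $Y$ is released gradually. For $v\in\R^n$ and $s_1\le s_2$, define
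\begin{equation*}
\mathcal L_{s_1,s_2}(v)=\exp\Big\{\sigma^{-2}\Big(\ip v{Z_{s_2}-Z_{s_1}}-\tfrac12(s_2-s_1)\|v\|^2\Big)\Big\}.
\end{equation*}

For $\varsigma>0$, the \emph{$\varsigma$-net of the path of $y$} consists of the fits $\fit_{\lambda_j}(y)$. Here $\lambda_j$ is the smallest level with $Q_{\lambda_j}(y)=Q_0(y)+j\varsigma^2$, for those $j=0,1,\dots$ for which such a level exists. The net is finite. By Lemma~\ref{lem:det}(ii), every fit on the path is within $\varsigma$ of it.

A \emph{stage} has parameters $(a,\eta,b,\omega)$ with $0<\eta\le a$, $a+\eta<b\le1$ and $0<\omega<1$. Write $\delta=b-a-\eta$. The stage takes an estimate $v_{\rm old}$ based on $(Z_s)_{s\le a}$ and updates it in three steps.
\begin{enumerate}
\item Compute the $(\sigma/\sqrt a)$-net $\{v_j\}$ of the path of $Z_a/a$.
\item Let $\pi$ put mass $1-\omega$ on $v_{\rm old}$ and spread mass $\omega$ over the $v_j$ in proportion to $\mathcal L_{a,a+\eta}(v_j)$.
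\item Return
\begin{equation*}
v_{\rm new}=\frac1\delta\int_{a+\eta}^b\bar v_s\,ds,\qquad
\bar v_s=\frac{\int v\,\mathcal L_{a+\eta,s}(v)\,d\pi(v)}{\int\mathcal L_{a+\eta,s}(v)\,d\pi(v)} .
\end{equation*}
\end{enumerate}
Step 3 is the progressive mixture rule \citep{Yan00,Cat04} in continuous time. We use two schedules, both started from $v_{\rm old}=0$.
\begin{itemize}
\item The estimator $\agg_{\rm A}$ results from the successive stages $(1-2^{-k},\,4^{-k-1},\,1-2^{-k-1},\,4^{-k})$ for $k=1,\dots,\lceil\log_2(2n)\rceil$.
\item For $\eta\in(0,1/4]$, the estimator $\agg_\eta$ results from the single stage $(\eta,\eta,1,1/2)$.
\end{itemize}

To turn $\agg_\eta$ into a level, let $u_j=\fit_{\lambda_j}(Y)$ be the $\sigma$-net of the path of $Y$. Choose a probability vector $(\theta_j)$ that minimizes
\begin{equation}\label{e:Q}
\Big\|\sum_j\theta_ju_j-\agg_\eta\Big\|^2+\sum_j\theta_j\|u_j-\agg_\eta\|^2,
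\end{equation}
and set $\lam_{\rm M}=\lambda_j$ with probability $\theta_j$. The objective \eqref{e:Q} is that of $Q$-aggregation \citep{DRZ12}, used here as a randomized projection. The following theorem is proved in~\ref{app:mix}.

\begin{theorem}\label{thm:mix}
Under \eqref{e:model}, for every $X$, $\mu$ and $\eta\in(0,1/4]$,
\begin{align}
\|\agg_{\rm A}-\mu\|_{L_2}&\le\sqrt{R^*}+C\sigma\sqrt{L+\log(2+r^*)},\label{e:A}\\
\E\|\agg_\eta-\mu\|^2&\le\frac{\sigma^2}{1-2\eta}\Big\{2L+6\log L+\frac{(r^*+1)^2}\eta+C\Big\},\label{e:two}\\
\|\fit_{\lam_{\rm M}}(Y)-\mu\|_{L_2}&\le\sqrt2\,\|\agg_\eta-\mu\|_{L_2}+3\sigma(r^*+1).\label{e:four}
\end{align}
\end{theorem}

\begin{remark}
Inequality \eqref{e:A} has leading constant one, like the inequality of \citet{Kne94} for ridge regression. However, $\agg_{\rm A}$ is an average of lasso fits, not a single fit. By Jensen's inequality, \eqref{e:A} and \eqref{e:two} also hold for the nonrandomized estimators $\E(\agg_{\rm A}\mid Y)$ and $\E(\agg_\eta\mid Y)$.
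\end{remark}

\subsection{Optimality of the two methods}

We call $X$ \emph{standardized} if every column has mean zero and squared norm $n$. Below, $n,p\to\infty$ with no restriction on their relative growth. The following lower bound is proved in~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
There are numbers $\varepsilon_{n,p}\to0$ with the following property. For all large $n$ and $p$, there are a standardized $X\in\R^{n\times p}$ and a finite set $\Theta$ of means $X\beta^*$, each with a $4$-sparse $\beta^*$, such that under \eqref{e:model}:
\begin{itemize}
\item[(i)] $R^*\le25\sigma^2$ for every $\mu\in\Theta$;
\item[(ii)] every estimator $\agg$, randomized or not, satisfies
\begin{equation*}
\max_{\mu\in\Theta}\PP_\mu\big(\|\agg-\mu\|^2\ge(2-\varepsilon_{n,p})\sigma^2L\big)\ge1-\varepsilon_{n,p};
\end{equation*}
\item[(iii)] every level rule $\lam$ satisfies
\begin{equation*}
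\max_{\mu\in\Theta}\PP_\mu\big(\|\fit_{\lam}(Y)-\mu\|^2\ge(4-\varepsilon_{n,p})\sigma^2L\big)\ge1-\varepsilon_{n,p}.
\end{equation*}
\end{itemize}
\end{theorem}

Together with Theorem~\ref{thm:mix}, this gives the exact price.

\begin{corollary}\label{cor:price}
Assume \eqref{e:model}, and let $25\le B=o(L)$ as $n,p\to\infty$. Then
\begin{align*}
\sup_X\ \inf_{\lam}\ \sup_{\mu:\,R^*\le B\sigma^2}\E\|\fit_{\lam}(Y)-\mu\|^2&=(1+o(1))\,\sigma^2\min\{4\log\log p,\ 2\log n\},\\
\sup_X\ \inf_{\agg}\ \sup_{\mu:\,R^*\le B\sigma^2}\E\|\agg-\mu\|^2&=(1+o(1))\,\sigma^2\min\{2\log\log p,\ \log n\}.
\end{align*}
The infima are over level rules and over all estimators, respectively. Both statements remain true if $X$ must be standardized and $\mu=X\beta^*$ with $\beta^*$ $4$-sparse.
\end{corollary}

\begin{proof}
For the upper bounds, take $\eta=\sqrt{B/L}$ in \eqref{e:two} and \eqref{e:four}. The lower bounds follow from Theorem~\ref{thm:lower}.
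\end{proof}

It also shows exactly when the first method, or any level rule, can be uniformly efficient.

\begin{corollary}\label{cor:eff}
Assume \eqref{e:model}, and let $B=B_{n,p}>0$ with $n,p\to\infty$. There are level rules with
\begin{equation*}
\sup_{X,\ \mu\in\R^n:\ R^*\ge B\sigma^2}\ \frac{\E\|\fit_{\lam}(Y)-\mu\|^2}{R^*}\le1+o(1)
\end{equation*}
if and only if $B/L\to\infty$. In that case one may use $\lam_{\rm H}$ with $\Lambda=[0,\infty]$ and $\tau=(L/B)^{1/6}$.
\end{corollary}

\begin{proof}
If $B/L\to\infty$, then $\tau^{-2}\log(D/\tau)/B\le\tau^4\log(e/\tau)\to0$, and \eqref{e:holdrisk} applies. Otherwise $B=O(L)$ along a subsequence. Add the constant vector of squared norm $B\sigma^2$ to each mean in Theorem~\ref{thm:lower}. This vector is orthogonal to all columns, so it leaves the fits unchanged and adds $B\sigma^2$ to every loss. Thus $B\sigma^2\le R^*\le(B+25)\sigma^2$, while the maximal risk of any level rule is at least $\{B+(4-o(1))L\}\sigma^2$.
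\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Example 1: Lasso with the quantile levels}

For a standardized design, \citet{Xie20} uses $\lam_1=c\sigma n^{-1/2}\Phi^{-1}(1-\alpha/2p)$ and $\lam_2=cn^{-1/2}z_{1-\alpha}$. Here $c>1$, and $z_{1-\alpha}$ is the $(1-\alpha)$-quantile of $\sigma n^{-1/2}\|X'\epsilon\|_\infty$. If $\Lambda$ contains these levels, then by \eqref{e:hold} the rule $\lam_{\rm H}$ does as well as both, up to the factor $1+\tau^2$ and the stated remainder.

It can do much better. Suppose that $X'X=nI_p$ and $\mu=X\beta^*$. For fixed $c$ and $\alpha$, both levels satisfy $n\lambda^2=(2+o(1))c^2\sigma^2\log p$ as $p\to\infty$. The lasso is soft thresholding, so $R(\lambda)\to p(\sigma^2+n\lambda^2)$ as $\min_j|\beta_j^*|\to\infty$. For large coefficients, both levels therefore have risk $(2+o(1))c^2\sigma^2p\log p$. Since $R^*\le R(0)=p\sigma^2$, \eqref{e:holdrisk} with $\tau=p^{-1/6}$ bounds the risk of $\lam_{\rm H}$ by $(1+o(1))\sigma^2p$.

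\subsection{Example 2: Square-root lasso and unknown variance}\label{sec:sr}

By the KKT conditions, every square-root lasso fit lies on the lasso path. Conversely, a lasso fit with nonzero residual is a square-root lasso fit at level $\lambda\sqrt{n/Q_\lambda(Y)}$. So \eqref{e:hold} with $\Lambda=[0,\infty]$ also compares $\lam_{\rm H}$ with the best square-root lasso. The next result, proved in~\ref{app:hold}, allows $\sigma$ to be estimated from the same data.

\begin{proposition}\label{prop:sigma}
There is a universal $c_0>0$ such that the following holds under \eqref{e:model}. Put $\gamma=c_0\alpha\tau^4/\{D\log(2n)\}$, and let $\widehat\sigma=\widehat\sigma(Y)$ take values in $\{e^{j\gamma}:j\in\mathbb Z\}$. If $\widehat\sigma$ replaces $\sigma$ in \eqref{e:split}, then \eqref{e:hold} holds with probability at least $1-\alpha-\PP(|\log(\widehat\sigma/\sigma)|>\gamma)$.
\end{proposition}

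For fixed $\tau$ and $\alpha$, it thus suffices to round to this grid any estimator whose relative error is $o_{\PP}(1/(D\log n))$. For an $s$-sparse $\beta^*$ and a compatibility constant bounded away from zero, the scaled lasso has relative error $O_{\PP}(n^{-1/2}+s\log p/n)$ \citep{SZ12}. This is enough when $s\ge1$ and $s(\log p)^2(\log n)^2=o(n)$.

\subsection{Example 3: Other norm penalties}

Replace $\|\beta\|_1$ by any norm, such as a group norm, a sorted $\ell_1$ norm or the nuclear norm. Then \eqref{e:proj} holds with the dual norm, and the proof of Lemma~\ref{lem:det} is unchanged. Inequality \eqref{e:df} holds with $D=\max\{e,\sqrt n\}$ by the Cauchy--Schwarz inequality. The upper bounds use no other property of the $\ell_1$ norm, so Theorems~\ref{thm:hold} and~\ref{thm:mix} hold with this $D$. By Theorem~\ref{thm:lower} with $\log p\ge\sqrt n$, the two prices in Corollary~\ref{cor:price}, maximized over all $p$, designs and norms, are $(2+o(1))\sigma^2\log n$ and $(1+o(1))\sigma^2\log n$.

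\section{Conclusion}\label{sec:conclusion}

Under Gaussian errors, the best penalty level of the lasso can be matched for every design, up to a factor close to one and an additive term of order $\sigma^2\min\{\log\log p,\log n\}$. This order is optimal, and we found the constants when the best risk is small compared with it. The price lies between the constant price for ridge regression and the $\log n$ price for general norms.

The constants are asymptotic and come from a specially built, highly collinear design. We have not run simulations. We do not claim that the dependence on $\tau$ in \eqref{e:hold}, or the term $\log(2+r^*)$ in \eqref{e:A}, is optimal. Both randomizations rely on Gaussian errors, so the generalized linear models of \citet{Xie20} are not covered.

\appendix

\section{Proofs of Lemma \ref{lem:det} and Theorem \ref{thm:path}}\label{app:path}

Throughout the Appendix we take $\sigma=1$, which is no loss by homogeneity. We use two standard facts \citep{BLM13}: a $1$-Lipschitz function $F$ of a standard Gaussian vector satisfies ${\rm Var}(F)\le1$ and $\PP(F>\E F+\sqrt{2x})\le e^{-x}$.

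\begin{proof}[Proof of Lemma \ref{lem:det}]
Part (i) is the firm nonexpansiveness of $I-\Pi_{K_\lambda}$.

For (ii), assume $\lambda<\tilde\lambda$. Let $\beta,\tilde\beta$ be solutions at these levels, with residuals $z,\tilde z$. Adding the two optimality inequalities gives $\|\beta\|_1\ge\|\tilde\beta\|_1$. The KKT conditions give $\ip z{X\beta}=n\lambda\|\beta\|_1$ and $\ip z{X\tilde\beta}\le n\lambda\|\tilde\beta\|_1$. Hence
\begin{equation*}
\|\tilde z\|^2-\|z\|^2-\|\tilde z-z\|^2=2\ip z{X\beta-X\tilde\beta}\ge0 .
\end{equation*}

For (iii), put $a=\fit_\lambda(\mu+\xi)-\mu$ and $b=\fit_{t\lambda}(\mu+t\xi)-\mu$. By \eqref{e:proj}, both $\xi-a$ and $\xi-b/t$ lie in $K_\lambda$. The variational inequalities of the two projections give
\begin{equation*}
\ip{\mu+a}{a-b/t}\le0,\qquad\ip{\mu+b}{b/t-a}\le0 .
\end{equation*}
Their sum yields $\ip{b-a}{b-ta}\le0$. By the Cauchy--Schwarz inequality, $(\|b\|-\|a\|)(\|b\|-t\|a\|)\le0$.
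\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:path}]
Fix $\lambda$, and write $r=r(\lambda)$ and $T=\E|\ip\epsilon{h_\lambda}|$. Clearly $T\le\sqrt n\,r$. Call a column $x$ of $X$ \emph{tight} if $|\ip x{Y-\fit_\lambda(Y)}|=n\lambda$. The span $\widehat V$ of the tight columns contains $\fit_\lambda(Y)$. Theorem 1 of \citet{TT12}, which holds for every $X$ and $\mu$, states that
\begin{equation*}
\E\ip\epsilon{h_\lambda}=\E\dim\widehat V .
\end{equation*}
This identity is immediate for $\lambda\in\{0,\infty\}$.

For a subspace $V$ spanned by columns, let $\chi_V$ be the norm of the projection of $\epsilon$ on $V+\R\mu$. There are at most $p^k/k!$ such subspaces of dimension $k$, and each has $\E e^{\chi_V^2/4}\le2^{(k+1)/2}$. Therefore
\begin{equation*}
\E\max_V\exp\{\chi_V^2/4-\dim V\,\log(2p)\}\le\sqrt2\,e .
\end{equation*}
Jensen's inequality gives $\E\chi_{\widehat V}^2\le4T\log(2p)+6$. Since $|\ip\epsilon{h_\lambda}|\le\chi_{\widehat V}\|h_\lambda\|$, we obtain $T^2\le r^2\{4T\log(2p)+6\}$. Thus $T\le4r^2\log(2p)+\sqrt6\,r$, and the two bounds on $T$ prove \eqref{e:df}. As $U_\lambda=\|h_\lambda\|^2-2\ip\epsilon{h_\lambda}$, it follows that
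\begin{equation}\label{e:EU}
\E|U_\lambda|\le CD(1+r(\lambda)^2).
\end{equation}

By dominated convergence, $r(\lambda)$ and $\E U_\lambda$ are continuous in $\lambda$, and the latter is nondecreasing. For $j\in\mathbb Z$, let $I_j=\{\lambda:j\le\E U_\lambda\le j+1\}$. If nonempty, this is an interval $[a_j,b_j]$, and Lemma~\ref{lem:det}(ii) gives
\begin{equation*}
\E\sup_{\lambda\in I_j}\|h_\lambda-h_{a_j}\|^2\le\E(U_{b_j}-U_{a_j})\le1 .
\end{equation*}
In particular $|r(\lambda)-r(a_j)|\le1$ on $I_j$. Also $\E\big|\|h_{a_j}\|-r(a_j)\big|\le2$, because ${\rm Var}\|h_{a_j}\|\le1$. Hence
\begin{equation*}
F_j=\sup_{\lambda\in I_j}\big|\,\|h_\lambda\|-r(\lambda)\big|
\end{equation*}
has mean at most $4$, and it is $1$-Lipschitz in $\epsilon$. By a union bound, with probability at least $1-\alpha/2$,
\begin{equation*}
F_j\le4+\sqrt{2\log\{8(1+j^2)/\alpha\}}\qquad\text{for all }j .
\end{equation*}
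For $\lambda\in I_j$, \eqref{e:EU} gives $|j|\le CD(1+r(\lambda)^2)$. This proves \eqref{e:conc}.

For $k\ge0$, the set $J_k=\{\lambda:r(\lambda)\le2^k\}$ is compact. Since $U_\lambda$ is monotone, the maximum of $|U_\lambda|$ over a nonempty $J_k$ is attained at its smallest or largest point. By \eqref{e:EU},
\begin{equation}\label{e:Jk}
\E\max_{\lambda\in J_k}|U_\lambda|\le CD\,4^k .
\end{equation}
By Markov's inequality, with probability at least $1-\alpha/2$ these maxima are at most $CD8^k/\alpha$ for all $k$. This proves \eqref{e:range}.
\end{proof}

\section{Proofs of Theorem \ref{thm:hold} and Proposition \ref{prop:sigma}}\label{app:hold}

\begin{proof}[Proof of Theorem \ref{thm:hold}]
The vectors $\xi=(\epsilon+\tau g)/t$ and $\zeta=(\tau\epsilon-g)/t$ are independent and standard Gaussian, with $Y^+=\mu+t\xi$ and $Y^-=\mu+(t/\tau)\zeta$. Put
\begin{equation*}
b_\lambda=\fit_{t\lambda}(\mu+t\xi)-\mu,\quad r_t(\lambda)=\|b_\lambda\|_{L_2},\quad
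w_\lambda=\sqrt{\log\{D(2+r(\lambda))/\alpha\}}\ge1 .
\end{equation*}
Lemma~\ref{lem:det}(iii) gives $r\le r_t\le tr$. Up to a term free of $\lambda$, the criterion \eqref{e:crit} equals
\begin{equation*}
N_\lambda=\|b_\lambda\|^2-2(t/\tau)\ip\zeta{b_\lambda}.
\end{equation*}

By homogeneity, $b_\lambda/t$ is the lasso error at level $\lambda$ for the data $\mu/t+\xi$. Let $U^+_\lambda$ be the corresponding process in Theorem~\ref{thm:path}. Apply that theorem to both data sets. With probability at least $1-2\alpha/3$, all $\lambda$ satisfy
\begin{equation}\label{e:both}
\big|\|h_\lambda\|-r(\lambda)\big|+\big|\|b_\lambda\|-r_t(\lambda)\big|\le Cw_\lambda,\qquad
\log\frac{2+|U_\lambda^+|}\alpha\le Cw_\lambda^2 .
\end{equation}

Now condition on $\xi$. For $j\in\mathbb Z$, let $T_j=\{\lambda:j\le U^+_\lambda\le j+1\}$, with smallest point $\lambda_j$ when it is nonempty. By Lemma~\ref{lem:det}(ii), the increments of $\ip\zeta{b_\lambda}/t$ on $T_j$ have variances no larger than those of a Brownian motion at times $U_\lambda^+-j\in[0,1]$. The Sudakov--Fernique inequality gives
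\begin{equation*}
\E\Big(\sup_{\lambda\in T_j}|\ip\zeta{b_\lambda-b_{\lambda_j}}|\ \Big|\ \xi\Big)\le2t .
\end{equation*}
So $\sup_{T_j}|\ip\zeta{b_\lambda}|$ has mean and Lipschitz constant at most $C(1+\|b_{\lambda_j}\|)$. Moreover $\|b_{\lambda_j}\|\le\|b_\lambda\|+t$ on $T_j$. Use Gaussian concentration with failure probabilities $\alpha/\{12(1+j^2)\}$. With total probability at least $1-\alpha$, \eqref{e:both} holds and
\begin{equation*}
|\ip\zeta{b_\lambda}|\le C(1+\|b_\lambda\|)\,w_\lambda\qquad\text{for all }\lambda .
\end{equation*}

Work on this event, and write $S_\lambda=\sqrt{(N_\lambda)_+}$. Considering $\|b_\lambda\|\ge1$ and $\|b_\lambda\|<1$ separately, we get $|S_\lambda-\|b_\lambda\||\le Cw_\lambda/\tau$. Hence
\begin{equation}\label{e:key}
\big|\|h_\lambda\|-r(\lambda)\big|+|S_\lambda-r_t(\lambda)|\le Cw_\lambda/\tau .
\end{equation}
For $\eta\in(0,1]$ we have $\log(2+r)\le\log(2e/\eta)+\eta^2r^2$, and so
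\begin{equation*}
w_\lambda\le\eta\,r(\lambda)+\sqrt{\log\{2eD/(\eta\alpha)\}} .
\end{equation*}
Take $\eta$ to be a small universal multiple of $\tau^3$. The right side of \eqref{e:key} is then at most $\delta r(\lambda)+\Delta$, where $\delta=\tau^2/20$ and $\Delta=C\tau^{-1}\sqrt{\log\{D/(\tau\alpha)\}}$. Thus, for all $\lambda$,
\begin{align*}
(1-\delta)r(\lambda)-\Delta&\le\|h_\lambda\|\le(1+\delta)r(\lambda)+\Delta,\\
(1-\delta)r(\lambda)-\Delta&\le S_\lambda\le t(1+\delta)r(\lambda)+\Delta .
\end{align*}
Since $\lam_{\rm H}$ minimizes $S_\lambda$ over $\Lambda$, every $\lambda\in\Lambda$ satisfies
\begin{equation*}
\|h_{\lam_{\rm H}}\|\le t\Big(\frac{1+\delta}{1-\delta}\Big)^2\|h_\lambda\|+C\Delta .
\end{equation*}
The leading factor is at most $(1+\tau^2/2)(1+\tau^2/4)\le1+\tau^2$, which proves \eqref{e:hold}. The rule does not depend on $\alpha$, so integrating the tail bound gives \eqref{e:holdrisk}.
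\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sigma}]
At most three grid values $s$ satisfy $|\log s|\le\gamma$. By a union bound, it suffices to treat one deterministic such $s$ with failure probability $\alpha/3$.

Put $\tilde t=\sqrt{1+\tau^2s^2}$. There are independent standard Gaussian vectors $\xi,\zeta$ such that
\begin{equation*}
Y^+=\mu+\tilde t\xi,\qquad Y^-=\mu+\vartheta\xi+\varsigma\zeta,
\end{equation*}
where $\vartheta=(1-s^2)/\tilde t$. For small $c_0$ we have $|\vartheta|\le3\gamma$, $|\tilde t-t|\le2\gamma$ and $0\le\varsigma\le2/\tau$. Let $\tilde b_\lambda=\fit_{t\lambda}(Y^+)-\mu$ and $\tilde r(\lambda)=\|\tilde b_\lambda\|_{L_2}$. By Lemma~\ref{lem:det}(i) and \eqref{e:df},
\begin{equation*}
|\tilde r-r_t|^2\le|\tilde t-t|\,\E|\ip\xi{\tilde b_\lambda-b_\lambda}|\le C\gamma D(1+\tilde r^2+r_t^2).
\end{equation*}
Hence $|\tilde r-r_t|\le C\sqrt{c_0}\,\tau^2(1+r)$.

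The criterion is now $\|\tilde b_\lambda\|^2-2\varsigma\ip\zeta{\tilde b_\lambda}-2\vartheta\ip\xi{\tilde b_\lambda}$. Its first two terms are handled as before, with the data $\mu/\tilde t+\xi$. For the third, recall that $2\ip\epsilon{h_\lambda}=\|h_\lambda\|^2-U_\lambda$, and use this identity for the data $\mu/\tilde t+\xi$. Apply Markov's inequality to \eqref{e:Jk} for the at most $C\log(2n)$ integers $k\ge0$ with $2^k\le2\sqrt n$. For the remaining levels $\tilde r(\lambda)>\sqrt n$, and we use $\|\xi\|\le C\sqrt n/\alpha$. Outside an event of probability $\alpha/6$, this gives
\begin{equation*}
|\ip\xi{\tilde b_\lambda}|\le C\alpha^{-1}D\log(2n)\,(1+r(\lambda)+\|\tilde b_\lambda\|)^2\qquad\text{for all }\lambda .
\end{equation*}
The third term therefore changes $S_\lambda$ by at most $C\sqrt{c_0}\,\tau^2(r(\lambda)+w_\lambda)$. For small $c_0$, \eqref{e:key} thus holds with $\delta r(\lambda)/2$ added to its right side. The previous proof now applies with a smaller $\eta$.
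\end{proof}

\section{Proof of Theorem \ref{thm:mix}}\label{app:mix}

We first count net points near the mean, and then analyze one stage.

\begin{lemma}\label{lem:count}
Let $\mu+h_j$ be the points of the $1$-net of the path of $Y$. For $0<c\le1$,
\begin{equation*}
\E\log\sum_je^{-c\|h_j\|^2}\le L+\tfrac32\log(L/c)+C .
\end{equation*}
\end{lemma}

\begin{proof}
Let $M=\max\{1,\sup_\lambda|U_\lambda|/(1+\|h_\lambda\|)^3\}$. Inequality \eqref{e:conc} implies $2+r(\lambda)\le C(1+\|h_\lambda\|)\sqrt{\log(D/\alpha)}$. Also $\log(D/\alpha)\le L/\alpha$. So by \eqref{e:range}, $M\le CDL^{3/2}\alpha^{-5/2}$ with probability at least $1-\alpha$. Integrating gives $\E\log M\le L+\frac32\log L+C$.

The values of $U_\lambda$ at net points are $1$-separated. Hence at most $3M(1+x)^3$ net points have $\|h_j\|\le x$, and
\begin{equation*}
\sum_je^{-c\|h_j\|^2}\le\int_0^\infty2cxe^{-cx^2}\,3M(1+x)^3\,dx\le CMc^{-3/2}.\qedhere
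\end{equation*}
\end{proof}

\begin{lemma}\label{lem:stage}
The output of a stage satisfies both
\begin{align}
\E\|v_{\rm new}-\mu\|^2&\le\E\|v_{\rm old}-\mu\|^2+\frac2\delta\log\frac1{1-\omega},\label{e:old}\\
\E\|v_{\rm new}-\mu\|^2&\le\Big(1+\frac\eta\delta\Big)\frac{(r^*+1)^2}a+\frac2\delta\Big\{L+3\log\frac{aL}\eta+\log\frac1\omega+C\Big\}.\label{e:new}
\end{align}
\end{lemma}

\begin{proof}
Let $(\mathcal F_s)$ be the filtration of $Z$, and put $s_0=a+\eta$. Condition on $\mathcal F_{s_0}$, so that $\pi$ is a fixed measure with finite support. The process
\begin{equation*}
S_s=\int\exp\big\{\ip{v-\mu}{W_s-W_{s_0}}-\tfrac12(s-s_0)\|v-\mu\|^2\big\}\,d\pi(v)
\end{equation*}
starts from $1$, and its integrand is proportional to $\mathcal L_{s_0,s}(v)$. By It\^o's formula, $d\log S_s=\ip{\bar v_s-\mu}{dW_s}-\frac12\|\bar v_s-\mu\|^2ds$. Use Jensen's inequality, and then keep one term of $S_b$. For every atom $v$ of $\pi$, this gives
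\begin{equation}\label{e:pm}
\E(\|v_{\rm new}-\mu\|^2\mid\mathcal F_{s_0})\le-\frac2\delta\,\E(\log S_b\mid\mathcal F_{s_0})\le\|v-\mu\|^2+\frac2\delta\log\frac1{\pi(\{v\})}.
\end{equation}
The choice $v=v_{\rm old}$ proves \eqref{e:old}.

Let $v_*$ be the net point closest to $\mu$. The data $Z_a/a$ have noise level $a^{-1/2}$, so Lemma~\ref{lem:det}(iii) and the net property give
\begin{equation}\label{e:vstar}
\E\|v_*-\mu\|^2\le(r^*+1)^2/a .
\end{equation}
Put $E_j=\exp\{\ip{v_j-\mu}{W_{s_0}-W_a}-\eta\|v_j-\mu\|^2/2\}$. The net and $v_*$ are $\mathcal F_a$-measurable, so
\begin{equation}\label{e:prior}
\E\log\frac1{\pi(\{v_*\})}\le\log\frac1\omega+\frac\eta2\,\E\|v_*-\mu\|^2+\E\log\sum_jE_j .
\end{equation}

Let $\theta=L/(L+1)$. Then $(\sum_jE_j)^\theta\le\sum_jE_j^\theta$, and
\begin{equation*}
\E(E_j^\theta\mid\mathcal F_a)=e^{-c\|\sqrt a(v_j-\mu)\|^2},\qquad c=\frac{\theta(1-\theta)\eta}{2a}\in\Big[\frac\eta{8aL},1\Big].
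\end{equation*}
By homogeneity, the points $\sqrt a\,v_j$ form the $1$-net of the path of $Z_a/\sqrt a\sim N(\sqrt a\mu,I_n)$. Jensen's inequality and Lemma~\ref{lem:count} yield
\begin{equation*}
\E\log\sum_jE_j\le\Big(1+\frac1L\Big)\Big\{L+\frac32\log\frac{8aL^2}\eta+C\Big\}\le L+3\log\frac{aL}\eta+C .
\end{equation*}
Combining this with \eqref{e:pm}, \eqref{e:vstar} and \eqref{e:prior} proves \eqref{e:new}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mix}]
Inequality \eqref{e:two} follows from \eqref{e:new} with $a=\eta$ and $\delta=1-2\eta$.

For \eqref{e:A}, note that $\agg_{\rm A}$ and all lasso fits lie in the column space of $X$, and depend on the data only through their projection on it. The orthogonal part of $\mu$ adds the same constant to both risks, which can only reduce the difference of their square roots. We may thus assume that $\mu$ lies in the column space. Then $r^*\le r(0)\le\sqrt n$.

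Stage $k$ has $\delta\ge2^{-k-2}$, $\eta/\delta\le2^{-k}$ and $1/a\le1+2^{1-k}$. Apply \eqref{e:new} at stage $k$ and \eqref{e:old} at each later stage $i$, where the added cost is at most $2^{4-i}$. For every stage $k$ we obtain
\begin{equation*}
\E\|\agg_{\rm A}-\mu\|^2\le(1+2^{2-k})(r^*+1)^2+C2^k(L+k).
\end{equation*}
Put $L_*=L+\log(2+r^*)$, and take the smallest $k\ge1$ with $2^k\ge(r^*+1)/\sqrt{L_*}$. Then $k\le\lceil\log_2(2n)\rceil$, $k\le CL_*$ and $2^k\le2+2(r^*+1)/\sqrt{L_*}$. The risk is at most
\begin{equation*}
(r^*+1)^2+C(r^*+1)\sqrt{L_*}+CL_*,
\end{equation*}
which proves \eqref{e:A}.

For \eqref{e:four}, put $d_j=u_j-\agg_\eta$ and $\bar d=\sum_j\theta_jd_j$. The derivative of \eqref{e:Q} toward the $i$th vertex of the simplex is nonnegative:
\begin{equation*}
2\ip{\bar d}{d_i-\bar d}+\|d_i\|^2-\sum_j\theta_j\|d_j\|^2\ge0 .
\end{equation*}
Therefore, for every $i$,
\begin{equation*}
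\sum_j\theta_j\|u_j-u_i\|^2=\sum_j\theta_j\|d_j\|^2-2\ip{\bar d}{d_i}+\|d_i\|^2\le2\|d_i\|^2 .
\end{equation*}
Let $u_i$ be the net point closest to $\mu$, so that $\|u_i-\mu\|_{L_2}\le r^*+1$. Then
\begin{equation*}
\|\fit_{\lam_{\rm M}}(Y)-\mu\|_{L_2}\le\sqrt2\,\|\agg_\eta-u_i\|_{L_2}+r^*+1,
\end{equation*}
and \eqref{e:four} follows from the triangle inequality.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

We build a path that visits $D^{1-o(1)}$ well-separated means which cannot be told apart from the data. To steer the path, we use a block of pure noise in which the lasso can reduce the residual sum of squares by almost $D$ at a cost of only $O(1)$ in loss. Throughout, $D$ is large and limits are taken as $D\to\infty$. Put
\begin{gather*}
d=\lceil D^2/2\rceil,\qquad N=\lceil e^{D/2}\rceil,\qquad m=\lfloor D/L^4\rfloor,\\
q=\lceil L\rceil,\qquad\rho=L^2/\sqrt D,\qquad A=\sqrt{2L}-L^{1/4}.
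\end{gather*}

\begin{lemma}\label{lem:poly}
There is a set $\mathcal V=\{\pm v_1,\dots,\pm v_N\}\subset\R^d$ of vectors of norm at most $2$ with the following property. Let $P={\rm conv}(\mathcal V)$, $\Gamma(z)=\max_{v\in\mathcal V}\ip vz$ and $\xi\sim N(0,I_d)$. With probability tending to one,
\begin{equation}\label{e:poly}
\tfrac34\sqrt D\le\Gamma(\xi)\le\tfrac32\sqrt D,\qquad\max_{s\in[m]}\|\Pi_{s\rho P}(\xi)\|\le1 .
\end{equation}
\end{lemma}

\begin{proof}
Draw the $v_i$ independently from $N(0,I_d/d)$. All their norms are at most $2$, except with probability at most $Ne^{-d/2}\to0$. Given $\xi$, write $\ip{v_i}\xi=g_i\|\xi\|/\sqrt d$. The $g_i$ are independent standard normal variables, independent of the components of the $v_i$ orthogonal to $\xi$. Also $\|\xi\|/\sqrt d\to1$ in probability.

We have $N\bar\Phi(\sqrt D)\to0$, while $N\bar\Phi(\sqrt D-2L/\sqrt D)$ is of order $D^{3/2}$. So, with probability tending to one, $\max_i|g_i|\le\sqrt D$ and at least $k=\lceil D\rceil$ of the $g_i$ exceed $\sqrt D-2L/\sqrt D$. This gives the bounds on $\Gamma(\xi)$.

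Let $\bar v$ be the average of the $k$ vectors with the largest $g_i$. Its component orthogonal to $\xi$ has squared norm distributed as $\chi^2_{d-1}/(dk)$. Hence, with probability tending to one,
\begin{equation*}
\Gamma(\xi)-\ip{\bar v}\xi\le3L/\sqrt D,\qquad\|\bar v\|^2\le D/d+2/k\le4/D .
\end{equation*}
Let $\varrho=s\rho\le\sqrt D/L^2$ and $x=\Pi_{\varrho P}(\xi)$. From $\|\xi-x\|\le\|\xi-\varrho\bar v\|$ we get
\begin{equation*}
\|x\|^2\le2\varrho\{\Gamma(\xi)-\ip{\bar v}\xi\}+\varrho^2\|\bar v\|^2\le6/L+4/L^4\le1 .
\end{equation*}
By Fubini's theorem, some realization of the $v_i$ has the required properties.
\end{proof}

\paragraph{The design}
We work in $\R\times\R\times\R^{m+q}\times\R^d$ and write vectors as $z=(z_0,z_1,z_2,z_3)$. Since $D^2\le n$, this space has dimension less than $n$. We embed it isometrically in the subspace of $\R^n$ of vectors with mean zero. The remaining components of $Y$ are pure noise and do not affect any fit.

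For $s\le m+1$, let $f_s=Aq^{-1/2}(e_s+\dots+e_{s+q-1})\in\R^{m+q}$, where the $e_i$ are the coordinate vectors. For $s\in[m]$ and $v\in\mathcal V$, put
\begin{equation*}
w_s=16^s+m16^{m+1},\qquad H=2L^2w_m,\qquad u_{s,v}=(0,H,f_s,s\rho v).
\end{equation*}
Choose $\kappa>0$ with $4\sqrt L\,\kappa\max_{s,v}\|u_{s,v}\|^2\le1$. The columns of $X$ are
\begin{equation*}
x^\pm_{s,v}=\frac\kappa{w_s}u_{s,v}\pm(c_{s,v},0,0,0),\qquad c_{s,v}=\big(n-\kappa^2\|u_{s,v}\|^2/w_s^2\big)^{1/2}.
\end{equation*}
They are standardized, and their number is $4mN\le e^D\le p$. We repeat one column to reach $p$, which changes no fit. The mean
\begin{equation*}
\mu_s=(0,H,f_s,0)=\frac{w_s}{4\kappa}\big(x^+_{s,v}+x^-_{s,v}+x^+_{s,-v}+x^-_{s,-v}\big)
\end{equation*}
has a $4$-sparse coefficient vector. Let $\mathcal S$ be the set of multiples of $2q$ in $[m]$, and let $\Theta=\{\mu_s:s\in\mathcal S\}$. Then $|\mathcal S|\ge D/L^6$, and the vectors $f_s$, $s\in\mathcal S$, are orthogonal with norm $A$.

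Let $\mathcal G$ be the event that $\epsilon_3$ satisfies \eqref{e:poly}, $|\epsilon_0|\le2\sqrt L$, and $\max_{i\in[m]}|\ip{f_i}{\epsilon_2}|\le2A\sqrt L$. Then $\PP(\mathcal G)\to1$. On $\mathcal G$, every $z$ with $\|z_2-\epsilon_2\|\le2\sqrt L$ and $\|z_3-\epsilon_3\|\le2\sqrt L$ satisfies
\begin{equation}\label{e:good}
\max_{i\in[m]}|\ip{f_i}{z_2}|\le6L,\qquad L^2/2\le\rho\Gamma(z_3)\le2L^2 .
\end{equation}
For such a $z$ and a real number $\nu$, define $\psi(i)=i\rho\Gamma(z_3)-\nu w_i$ on $[m]$. Its increments are
\begin{equation}\label{e:incr}
\psi(i+1)-\psi(i)=\rho\Gamma(z_3)-15\nu16^i .
\end{equation}

\paragraph{Proof of (i)}
Let $Y=\mu_s+\epsilon$, $\nu=4L^2/(15\cdot16^s)$ and $\lambda=\kappa\nu/n$. On $\mathcal G$, set $x=\Pi_{s\rho P}(\epsilon_3)$ and
\begin{equation*}
\bar\mu=\mu_s+(0,0,0,x),\qquad z=(0,z_1,\epsilon_2,\epsilon_3-x),\qquad Hz_1=-\psi(s)-\ip{f_s}{\epsilon_2}.
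\end{equation*}
The choice of $H$ gives $|z_1|\le1$. By \eqref{e:good} and \eqref{e:incr}, the increments of $\psi$ are at least $L^2/4$ for $i<s$ and at most $-2L^2$ for $i\ge s$. So $\psi(i)\le\psi(s)-L^2/4$ for $i\ne s$. Also $\nu w_i\ge4mL^2$, so $\psi(i)\le-L^2$ for all $i$. Consequently
\begin{align*}
\max_v\ip{u_{i,v}}z-\nu w_i&=\psi(i)-\psi(s)+\ip{f_i-f_s}{\epsilon_2}\le0,\\
\max_v\ip{-u_{i,v}}z-\nu w_i&=\psi(i)+\psi(s)-\ip{f_i-f_s}{\epsilon_2}\le0,
\end{align*}
with equality in the first line for $i=s$. Thus $\|X'z\|_\infty\le\kappa\nu=n\lambda$.

The projection $x$ is a convex combination of points $s\rho v$ with $\ip v{z_3}=\Gamma(z_3)$. Hence $\bar\mu$ is a nonnegative combination of columns whose inner product with $z$ equals $n\lambda$. These are the KKT conditions for $\fit_\lambda(\bar\mu+z)=\bar\mu$. Since $Y-\bar\mu-z=(\epsilon_0,\epsilon_1-z_1,0,0)$, Lemma~\ref{lem:det}(i) gives
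\begin{equation*}
\|\fit_\lambda(Y)-\mu_s\|\le2+\|(\epsilon_0,\epsilon_1)\|\qquad\text{on }\mathcal G .
\end{equation*}
Now $\PP(\|(\epsilon_0,\epsilon_1)\|\le3/2)>2/3$, so the left side has median at most $7/2$. Its variance is at most $1$, so its mean is at most $9/2$. Therefore $R(\lambda)\le(9/2)^2+1\le25$.

\paragraph{A testing bound}
Let $\widehat{\mathcal S}\subset\mathcal S$ be any data-dependent, possibly randomized, list with $|\widehat{\mathcal S}|\le L$. Write $\PP_s$ for the law under $\mu_s$, and $\PP_0$ for the law under the mean $(0,H,0,0)$. Under $\PP_s$, the likelihood ratio $d\PP_s/d\PP_0$ equals $\exp(A^2/2+Ag)$ with $g$ standard normal. With $x=L^{1/4}/2$,
\begin{equation*}
\PP_s(s\in\widehat{\mathcal S})\le\bar\Phi(x)+e^{A^2/2+Ax}\,\PP_0(s\in\widehat{\mathcal S}).
\end{equation*}
Since $A^2/2+Ax\le(A+x)^2/2\le L-L^{3/4}/2$, we obtain
\begin{equation}\label{e:test}
\frac1{|\mathcal S|}\sum_{s\in\mathcal S}\PP_s(s\in\widehat{\mathcal S})\le\bar\Phi(x)+L^7e^{-L^{3/4}/2}\to0 .
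\end{equation}

\paragraph{Proof of (ii)}
Let $\widehat{\mathcal S}=\{s\in\mathcal S:\|\agg-\mu_s\|^2\le(1-1/L)A^2\}$, and let $f$ be the component of $\agg$ in $\R^{m+q}$. If $s\in\widehat{\mathcal S}$, then $f\ne0$, and the squared distance from $f_s$ to the line $\R f$ is at most $(1-1/L)A^2$. Hence $\ip{f_s/A}{f/\|f\|}^2\ge1/L$. Bessel's inequality gives $|\widehat{\mathcal S}|\le L$. Now (ii) follows from \eqref{e:test}, because $A^2=(2-o(1))L$.

\paragraph{Proof of (iii)}
Let $Y=\mu_s+\epsilon$ with $s\in\mathcal S$, and work on $\mathcal G$. Consider any level $\lambda$ with
\begin{equation}\label{e:close}
\|\fit_\lambda(Y)-\mu_s\|^2\le4L .
\end{equation}
This level is finite, since $H^2>4L$. The residual $z=Y-\fit_\lambda(Y)$ satisfies \eqref{e:good} and $|z_0|\le4\sqrt L$. Put $\nu=(n\lambda-\sqrt n|z_0|)/\kappa$. The constraint $\max_\pm|\ip{x^\pm_{i,v}}z|\le n\lambda$ reads
\begin{equation*}
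|\ip{u_{i,v}}z|-\nu w_i\le w_i|z_0|(\sqrt n-c_{i,v})/\kappa,
\end{equation*}
with equality if either column is tight. By the choice of $\kappa$, the right side lies in $[0,1]$. The maximum of the left side over $v$ is $|Hz_1+\ip{f_i}{z_2}|+\psi(i)$, which is within $6L$ of $H|z_1|+\psi(i)$. So the index $i$ of any tight column satisfies
\begin{equation}\label{e:near}
\psi(i)\ge\max\psi-12L-1>\max\psi-L^2/4 .
\end{equation}

By \eqref{e:incr}, $\psi$ is increasing or concave, so the indices satisfying \eqref{e:near} form an interval. The increments within this interval lie in $(-L^2/4,L^2/4)$. Such an increment requires $15\nu16^i\in(\frac12\rho\Gamma(z_3),\frac32\rho\Gamma(z_3))$, which holds for at most one $i$. Therefore all tight columns have indices in some pair $\{j,j+1\}$.

The fit lies in the span of the tight columns. Its blocks numbered $1$ and $2$ are thus $(\theta_1+\theta_2)H$ and $f=\theta_1f_j+\theta_2f_{j+1}$, for some real $\theta_1,\theta_2$. By \eqref{e:close}, $|\theta_1+\theta_2-1|\le2\sqrt L/H\to0$. Since $f_j-f_{j+1}$ is orthogonal to $f_j+f_{j+1}$,
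\begin{equation*}
\|f\|^2\ge(\theta_1+\theta_2)^2\Big\|\frac{f_j+f_{j+1}}2\Big\|^2=(\theta_1+\theta_2)^2A^2\Big(1-\frac1{2q}\Big)=(2-o(1))L .
\end{equation*}
Moreover $f$ is supported on $q+1$ consecutive coordinates. It is therefore orthogonal to all but at most one of the vectors $f_i$, $i\in\mathcal S$.

Given a level rule $\lam$, let $f$ be block $2$ of $\fit_{\lam}(Y)$, and let $\widehat s\in\mathcal S$ maximize $|\ip{f_i}f|$. Suppose that $\mathcal G$ holds and $\widehat s\ne s$. If \eqref{e:close} fails at $\lam$, the loss exceeds $4L$. If it holds, then $\ip{f_s}f=0$, and the loss is at least $A^2+\|f\|^2\ge(4-o(1))L$. By \eqref{e:test} with $\widehat{\mathcal S}=\{\widehat s\}$, some $s\in\mathcal S$ has $\PP_s(\mathcal G\cap\{\widehat s\ne s\})\ge1-o(1)$. All the $o(1)$ terms depend only on $D$, which proves (iii). \qed

\end{document}
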